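# A Short Proof of Asymptotic Normality for the Smoothed Decorrelated Score Test of High-dimensional Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

This work concerns the significance test of Feng, Duan, Ning and Zhao for a coefficient of a high-dimensional individualized threshold. The existing analysis expands the sample score and controls a random Hessian and a random Taylor remainder entry by entry. We avoid both objects. After conditioning on the training fold, the effect of estimating the threshold is a scalar average, and two moments suffice to control it. One expansion then gives both the null distribution and the local power. The argument works under weaker rate conditions and needs no second derivative of the kernel.

The original statement also needs a correction: its proof uses a mean and variance approximation that its hypotheses do not always imply. Under exactly those hypotheses, we prove that the stated limit holds if and only if this approximation does. We verify the approximation under a mild condition and give an example in which it fails.

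**Key Words:** cross-fitting; decorrelated score; kernel smoothing; local power.

## 1 Introduction

### 1.1 Motivation: Inference for Individualized Thresholds

A minimal clinically important difference is a cutoff on a change in a clinical score, above which a patient is regarded as having improved. When the cutoff depends on a long clinical profile, one wants to know which entries of the profile matter. Feng, Duan, Ning and Zhao (2024), henceforth FDNZ, proposed a score test for this purpose. Their Theorems 1 and 2 give its null distribution and local power. Our aim is to derive these results by a shorter route.

### 1.2 Problem Formulation

The data are $n$ independent copies of $(X,Y,Z)\in\mathbb R\times\{-1,1\}\times\mathbb R^d$. The dimension $d\ge2$ and the distribution may change with $n$. For a weight function $w$, the risk of the threshold $\beta^TZ$ is
$$R(\beta)=\mathbb E\big[w(Y)\,1\{Y(X-\beta^TZ)<0\}\big].$$
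It is assumed to have a unique minimizer $\beta^*=(\theta^*,\gamma^*)\in\mathbb R\times\mathbb R^{d-1}$. The hypothesis of interest is $H_0:\theta^*=0$.

### 1.3 From Smoothing to Cross-fitting

Minimizing the sample risk gives the maximum score estimator (Manski, 1975), whose limit is not Gaussian (Kim and Pollard, 1990). Horowitz (1992) recovered a Gaussian limit in fixed dimension by kernel smoothing, and Feng, Ning and Zhao (2022) studied penalized smoothed estimation in high dimension. FDNZ combined smoothing with the decorrelated score of Ning and Liu (2017). Liang et al. (2024) developed a related test for piecewise linear convex losses, a class that excludes the 0-1 loss. We know of no proof of the FDNZ theorems other than the original one.

Our main device is borrowed. Bounding a plug-in error through its conditional mean and variance goes back to the sample-splitting arguments of Schick (1986) and Klaassen (1987), and is central to Chernozhukov et al. (2018). Colangelo and Lee (2020) and Chernozhukov, Newey and Singh (2023) use it with shrinking bandwidths. We invoke none of their theorems. In the present problem the nuisance parameter sits inside the kernel, and the decorrelation vector is fitted on the evaluation fold.

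### 1.4 Our Contributions

First, we shorten the proof. FDNZ obtain their Theorem 1 from Lemmas 1, S1–S4 and S10, and add Lemma S6 for Theorem 2. That route requires concentration of the $d\times d$ sample Hessian and of integral remainders involving $K''$, together with a third-moment calculation. We take expectations before expanding, so that derivatives fall on the density instead of the kernel. The Hessian and remainder bounds are then replaced by one variance bound, which serves the null and the alternative together. The central limit step uses only the size of the summands. We keep from FDNZ the initial split into two terms and the Bernstein bound for the sample gradient.

Second, we determine exactly when the original conclusion is valid. Theorem 1 proves it in every case in which it is true, and Proposition 1 shows that exceptions exist.

### 1.5 Paper Structure and Notation

Section 2 recalls the test, Section 3 states the results, and Section 4 treats random bandwidths. Proofs are in the Supplement. Numbered results of FDNZ refer to the March 2023 version of arXiv:2108.04306.

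Constants in $\lesssim$ and $O(\cdot)$ depend only on the kernel and on the constants in the assumptions. We write $a\vee b=\max(a,b)$ and $G_\delta(x)=\delta^{-1}G(x/\delta)$.

## 2 Methodology

### 2.1 Review of the Smoothed Decorrelated Score

Let $p$ be the conditional density of $\varepsilon=X-\beta^{*T}Z$ given $(Y,Z)$, with the dependence on $(Y,Z)$ suppressed. Under the assumptions below, differentiation under the expectation gives
$$0=\nabla R(\beta^*)=\mathbb E[w(Y)YZ\,p(0)],\qquad H:=\nabla^2R(\beta^*)=\mathbb E[w(Y)YZZ^Tp'(0)].\tag{2.1}$$
The block $H_{\gamma\gamma}$ is taken to be invertible. The decorrelation vector $v^*=(1,-H_{\gamma\gamma}^{-1}H_{\gamma\theta})$ satisfies
$$v^{*T}H=(I^*,0,\dots,0),\qquad I^*=H_{\theta\theta}-H_{\theta\gamma}H_{\gamma\gamma}^{-1}H_{\gamma\theta}.\tag{2.2}$$
For a kernel $K$ of order $\ell$ and a bandwidth $\delta$, the gradient of the smoothed loss at one observation is
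$$g(\beta)=w(Y)YZ\,K_\delta(X-\beta^TZ).$$
The oracle score $S$ is the sample mean of $\psi=v^{*T}g(\beta^*)$. Its nominal bias and variance constants are
$$\mu^*=\kappa\,\mathbb E\big[w(Y)Y(v^{*T}Z)\,p^{(\ell)}(0)\big],\qquad \sigma^{*2}=\|K\|_2^2\,\mathbb E\big[w(Y)^2(v^{*T}Z)^2p(0)\big],$$
where $\kappa=\int u^\ell K(u)\,du/\ell!$.

### 2.2 Cross-fitted Implementation

Divide the sample into two equal folds, and let $\mathbb P_j$ denote the average over fold $j$. Let $\hat\gamma_j$ be computed without fold $j$, and let $\hat v_j$ be an estimator of $v^*$ that may use all the data. With estimators $\hat\mu$ and $\hat\sigma$, the score and test statistic of FDNZ are
$$\hat S=\frac12\sum_{j=1}^2\hat v_j^T\,\mathbb P_j\,g(0,\hat\gamma_j),\qquad \hat U_n=\sqrt{n\delta}\;\frac{\hat S-\delta^\ell\hat\mu}{\hat\sigma}.$$

## 3 Theory

### 3.1 Assumptions

We abbreviate
$$N=\sqrt{n\delta},\qquad V=\|v^*\|_1,\qquad m=\max_k(\mathbb EZ_k^4)^{1/4},\qquad \tau=\{\mathbb E(v^{*T}Z)^2\}^{1/2}.$$
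The six assumptions are those of FDNZ.

**Assumption 1.** For an integer $\ell\ge2$, the derivatives $p',\dots,p^{(\ell)}$ are bounded and $p^{(\ell)}$ is Hölder with exponent $\zeta\in(0,1]$, uniformly in $(Y,Z)$ and $n$.

**Assumption 2.** The kernel $K$ is even, Lipschitz and compactly supported, with $\int K=1$ and $\int u^kK(u)\,du=0$ for $1\le k<\ell$.

**Assumption 3.** The weight $w$ is positive and bounded, and $\mathbb P(Y=1)$ stays away from $0$ and $1$.

**Assumption 4.** We have $m\lesssim1$ and $\|Z\|_\infty\le M_n$, where $M_n^2\sqrt{\log d}\lesssim N$.

**Assumption 5.** We have $\sigma^*\asymp1$ and $|\mu^*|\lesssim1$.

**Assumption 6.** For deterministic $\eta_1,\eta_2\to0$ and each $j$,
$$\|\hat\gamma_j-\gamma^*\|_1=O_P(\eta_1),\qquad \|\hat v_j-v^*\|_1=O_P(V\eta_2).$$

The Lipschitz condition expresses the requirement in FDNZ that $K$ have a bounded derivative and vanish at the ends of its support. In our notation, the rate conditions of their Theorem 1 are
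$$(VM_n)^3=o(N),\qquad \log d=o(n\delta^3),\qquad N\delta^\ell=O(1),\tag{3.1}$$
$$V\Big(\frac{\eta_1}{\delta}\vee\eta_2\Big)\Big(\sqrt{\log d}\vee N\delta^\ell\vee NM_n^2\eta_1\Big)=o(1).\tag{3.2}$$
The last part of (3.1) forces $\delta\to0$.

### 3.2 Theoretical Results

We begin with the oracle statistic $T_n=N(S-\delta^\ell\mu^*)/\sigma^*$.

**Lemma 1.** *Under Assumptions 1–5 and (3.1), $T_n\xrightarrow{d}\mathcal N(0,1)$ if and only if*
$$\mathbb ET_n\to0\quad\text{and}\quad\operatorname{Var}(T_n)\to1.\tag{M}$$
*Condition (M) holds whenever $\delta^\zeta\tau\to0$.*

The next lemma accounts for all the estimation error, whatever the value of $\theta^*$.

**Lemma 2.** *Under Assumptions 1–6 and (3.1),*
$$N(\hat S-S+\theta^*I^*)=O_P\{\rho(\eta_1+|\theta^*|)\},$$
*where*
$$\rho(r)=Vm^2r\big(\delta^{-1}+Nr+N\eta_2\big)+V\eta_2\sqrt{\log d}.$$

Together they give the null distribution.

**Theorem 1.** *Suppose that Assumptions 1–6, (3.1), (3.2) and $H_0$ hold. Then $N(\hat S-S)=o_P(1)$. Moreover,*
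$$\frac{\sqrt{n\delta}\,\hat S-\sqrt{n\delta^{2\ell+1}}\,\mu^*}{\sigma^*}\xrightarrow{d}\mathcal N(0,1)\tag{3.3}$$
*if and only if (M) holds, and in particular whenever $\delta^\zeta\tau\to0$. If (M) holds and $\hat\mu-\mu^*$ and $\hat\sigma-\sigma^*$ are $o_P(1)$, then $\hat U_n\xrightarrow{d}\mathcal N(0,1)$.*

FDNZ state (3.3) without mentioning (M). They obtain (M) in the proof of their Lemma 1 by absorbing Taylor remainders into factors $1+o(1)$. Those remainders are multiplied by moments of $v^{*T}Z$, which the hypotheses allow to diverge. The following result shows that no other proof can close this gap.

**Proposition 1.** *There are models and estimators satisfying Assumptions 1–6, (3.1), (3.2) and $H_0$ for which the left side of (3.3) converges to a centered normal law with variance greater than one.*

**Remark 1.** The sufficient condition $\delta^\zeta\tau\to0$ holds in each of the following situations.

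1. *$\ell=2$ and $\zeta\ge2/3$.* Here (3.1) gives $\tau\le VM_n=o(\delta^{-2/3})$, so the original statement holds as written.
2. *$\tau$ is bounded.* This includes bounded $V$, since $\tau\le mV$.
3. *The FDNZ error bound for $\hat\mu$ tends to zero.* With pilot bandwidth $h$, that bound (their Lemma S8) contains the terms $Vh^\zeta$ and $V\{\log d/(nh^{2\ell+1})\}^{1/2}$. If both vanish, then $\delta=o(h)$ by (3.1), and $\delta^\zeta\tau\lesssim Vh^\zeta\to0$.

Thus the correction costs nothing whenever that bound is used to justify the feasible test.

We turn to the alternatives $\theta^*=\tilde Cn^{-\phi}$ with $\tilde C\ne0$, and put $\xi_n=N\theta^*I^*/\sigma^*$.

**Theorem 2.** *Suppose that Assumptions 1–6, (3.1), (3.2) and (M) hold, and that $\hat\mu$ and $\hat\sigma$ are consistent. Let $\delta\asymp n^{-1/(2\ell+1)}$ and*
$$V^2M_n^4n^{1-4\phi}/\delta=o(1),\qquad NV(\eta_1\vee\eta_2)M_nn^{-\phi}=o(1).\tag{3.4}$$

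1. *If $\phi=\ell/(2\ell+1)$ and $\xi_n\to\xi$, then $\hat U_n\xrightarrow{d}\mathcal N(-\xi,1)$.*
2. *If $\phi<\ell/(2\ell+1)$ and $|\xi_n|\to\infty$, then $\mathbb P(|\hat U_n|>t)\to1$ for every fixed $t$.*

The conditions on $\xi_n$ are those in the detailed version of the FDNZ result (their Theorem S1). If $I^*/\sigma^*$ is a nonzero constant and $\delta=n^{-1/(2\ell+1)}$, they hold automatically, with $\xi=\tilde CI^*/\sigma^*$. The proof shows that (M) is again necessary in part 1.

**Remark 2.** In place of (3.1) and (3.2), the proof of Theorem 1 uses only
$$VM_n=o(N),\qquad \log d=O(n\delta),\qquad N\delta^\ell=O(1),\qquad \rho(\eta_1)=o(1).$$
For example, take $\ell=2$, $\delta\asymp\eta_2\asymp n^{-1/5}$, bounded $V$ and $M_n$, and $d$ polynomial in $n$. Then (3.2) requires $\eta_1=o(n^{-3/10})$, whereas $\eta_1=o(n^{-1/5})$ suffices here.

## 4 Data-Driven Bandwidths

The same conditioning handles a random bandwidth. Following FDNZ, use three equal folds and compute $\hat\gamma_j$ and $\hat\delta_j$ without fold $j$. Showing the bandwidth in $g$ as a subscript, set
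$$\hat U^{(j)}=\sqrt{n\hat\delta_j/3}\;\big\{\hat v_j^T\mathbb P_j\,g_{\hat\delta_j}(0,\hat\gamma_j)-\hat\delta_j^{\ell}\hat\mu_j\big\}\big/\hat\sigma_j.$$

**Theorem 3.** *Suppose that the hypotheses of Theorem 1 and $\delta^\zeta\tau\to0$ hold for a deterministic $\delta$. Assume that $\hat\delta_j/\delta\to1$ in probability and that $\hat\mu_j$ and $\hat\sigma_j$ are consistent. Then each $\hat U^{(j)}$, and also $3^{-1/2}\sum_j\hat U^{(j)}$, converges in distribution to $\mathcal N(0,1)$.*

This replaces the expansions in the bandwidth behind Theorem 3 of FDNZ. Consistency of their particular bandwidth selector is a separate result, which we do not reprove.

---

# Supplemental Material

## S1 Proofs of Main Results

### S1.1 Preliminaries

Besides Lindeberg's central limit theorem, we use two textbook facts.

*Bernstein's maximal inequality* (van der Vaart, 1998, Lemma 19.33). Let $\bar W$ be the mean of $k$ i.i.d. vectors in $\mathbb R^d$, $d\ge2$, whose coordinates are bounded by $B$ and have second moments at most $s^2$. Then
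$$\mathbb E\|\bar W-\mathbb E\bar W\|_\infty\lesssim s\sqrt{(\log d)/k}+B(\log d)/k.$$

*Convergence of types* (Billingsley, 1995, Theorem 14.2). If $W_n$ and $a_n+s_nW_n$ both converge to $\mathcal N(0,1)$, with constants $a_n$ and $s_n>0$, then $a_n\to0$ and $s_n\to1$. This is needed only for the necessity of (M).

All the calculus concerns the function of one variable
$$q(t)=\mathbb E[K_\delta(\varepsilon-t)\mid Y,Z]=\int K(u)\,p(t+\delta u)\,du.$$
The following bounds are uniform in $(Y,Z)$. Taylor's formula for $p$ and $p'$, with the vanishing moments of $K$, gives
$$q(0)=p(0)+\kappa\delta^\ell p^{(\ell)}(0)+O(\delta^{\ell+\zeta}),\qquad q'(0)=p'(0)+O(\delta^{\ell-1}).\tag{S1}$$
Since $q'$ and $q''$ are bounded, for every $t$,
$$|q(t)-p(0)|\lesssim\delta^\ell+|t|,\qquad |q(t)-q(0)-tp'(0)|\lesssim\delta^{\ell-1}|t|+t^2.\tag{S2}$$
The density is bounded, because $|p'|\le C$ implies $1=\int p\ge p(t)^2/C$. The functions $K_\delta(\cdot-t)$ and $K_\delta(\cdot-t)-K_\delta$ vanish outside sets of measure $O(\delta)$, and have sizes $O(1/\delta)$ and $O(|t|/\delta^2)$ respectively. Hence
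$$\mathbb E[K_\delta(\varepsilon-t)^2\mid Y,Z]\lesssim\frac1\delta,\qquad \mathbb E[\{K_\delta(\varepsilon-t)-K_\delta(\varepsilon)\}^2\mid Y,Z]\lesssim\frac{t^2}{\delta^3}.\tag{S3}$$

### S1.2 Proof of Lemma 1

Let $s_n^2=\operatorname{Var}(T_n)=\delta\operatorname{Var}(\psi)/\sigma^{*2}$. Since $|\psi|\lesssim VM_n/\delta$, the independent summands of $T_n-\mathbb ET_n$ are bounded by $O(VM_n/N)=o(1)$. If $\liminf s_n>0$, the Lindeberg sums are therefore eventually zero, and
$$(T_n-\mathbb ET_n)/s_n\xrightarrow{d}\mathcal N(0,1).$$
So (M) is sufficient.

Conversely, let $T_n\xrightarrow{d}\mathcal N(0,1)$. Then $\liminf s_n>0$, since otherwise Chebyshev's inequality would concentrate a subsequence of $T_n$ on intervals of vanishing length. Convergence of types now gives (M).

For the last assertion, note that $\int K(u)^2p(\delta u)\,du=\|K\|_2^2\,p(0)+O(\delta^2)$ because $K$ is even. Together with (2.1) and (S1), this gives
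$$\mathbb E\psi=\delta^\ell\{\mu^*+O(\delta^\zeta\tau)\},\qquad \delta\,\mathbb E\psi^2=\sigma^{*2}+O(\delta^2\tau^2).\tag{S4}$$
As $N\delta^\ell=O(1)$ and $\zeta\le1$, condition (M) follows when $\delta^\zeta\tau\to0$. ∎

### S1.3 Proof of Lemma 2

Fix $j$, and take all expectations conditionally on the data outside fold $j$. Then $\beta=(0,\hat\gamma_j)$ is fixed, as are
$$\Delta=\beta-\beta^*,\qquad r=\|\Delta\|_1.$$
Put $D=v^{*T}\{g(\beta)-g(\beta^*)\}$. By (2.2), $v^{*T}H\Delta=-\theta^*I^*$, so
$$\hat v_j^T\mathbb P_jg(\beta)-\mathbb P_j\psi+\theta^*I^*=\big(\mathbb P_jD-v^{*T}H\Delta\big)+(\hat v_j-v^*)^T\mathbb P_jg(\beta).\tag{S5}$$
Moments of linear forms in $Z$ will be bounded by Hölder's inequality and $\|a^TZ\|_{L^4}\le m\|a\|_1$.

*The first term.* We have
$$D=w(Y)Y(v^{*T}Z)\{K_\delta(\varepsilon-\Delta^TZ)-K_\delta(\varepsilon)\}.$$
Apply the second bounds in (S2) and (S3) with $t=\Delta^TZ$, and use the formula for $H$ in (2.1). This gives
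$$|\mathbb ED-v^{*T}H\Delta|\lesssim\mathbb E\big[|v^{*T}Z|\,(\delta^{\ell-1}|\Delta^TZ|+|\Delta^TZ|^2)\big]\lesssim Vm^2(\delta^{\ell-1}r+r^2),$$
$$\mathbb ED^2\lesssim\delta^{-3}\,\mathbb E\big[(v^{*T}Z)^2(\Delta^TZ)^2\big]\le\delta^{-3}V^2m^4r^2.$$
Since $\operatorname{Var}(\mathbb P_jD)\lesssim\mathbb ED^2/n$ and $N\delta^\ell\lesssim1$,
$$N\,\mathbb E|\mathbb P_jD-v^{*T}H\Delta|\lesssim Vm^2r(\delta^{-1}+Nr).\tag{S6}$$

*The second term.* By (2.1) and the first bound in (S2),
$$\|\mathbb Eg(\beta)\|_\infty=\big\|\mathbb E[w(Y)YZ\{q(\Delta^TZ)-p(0)\}]\big\|_\infty\lesssim\delta^\ell+m^2r.$$
Each coordinate of $g(\beta)$ is $O(M_n/\delta)$, and has second moment $O(1/\delta)$ by (S3). The maximal inequality gives
$$N\,\mathbb E\|\mathbb P_jg(\beta)\|_\infty\lesssim N\delta^\ell+Nm^2r+\sqrt{\log d}+\frac{M_n\log d}{N}\lesssim Nm^2r+\sqrt{\log d}.\tag{S7}$$
The last step uses $M_n^2\log d\lesssim N\sqrt{\log d}\lesssim N^2$, which follows from Assumption 4 and (3.1).

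Apply the conditional Markov inequality to (S6) and (S7). Assumption 6 gives $r=O_P(\eta_1+|\theta^*|)$ and $\|\hat v_j-v^*\|_1=O_P(V\eta_2)$. The last term of (S5) is at most $\|\hat v_j-v^*\|_1\|\mathbb P_jg(\beta)\|_\infty$ in absolute value, however $\hat v_j$ depends on the data. Thus $N$ times (S5) is $O_P\{\rho(\eta_1+|\theta^*|)\}$. Averaging over $j$ proves the lemma. ∎

### S1.4 Proof of Theorem 1

Since $m\lesssim1$, $m\le M_n$ and $\delta\to0$,
$$\rho(\eta_1)\lesssim V\Big(\frac{\eta_1}{\delta}\vee\eta_2\Big)\big(\sqrt{\log d}+NM_n^2\eta_1\big),$$
which tends to zero by (3.2). Lemma 2 with $\theta^*=0$ gives $N(\hat S-S)=o_P(1)$. The left side of (3.3) is therefore $T_n+o_P(1)$, and Lemma 1 applies. The claim about $\hat U_n$ follows from Slutsky's theorem, because $N\delta^\ell=O(1)$ and $\sigma^*\asymp1$. ∎

### S1.5 Proof of Theorem 2

In both parts $N|\theta^*|\gtrsim1$, so $|\theta^*|/\delta\lesssim N\theta^{*2}/\delta$. Consequently,
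$$\rho(\eta_1+|\theta^*|)\lesssim\rho(\eta_1)+VM_n^2N\theta^{*2}/\delta+VM_nN\eta_2|\theta^*|.$$
The first term vanishes as above, and the other two vanish by (3.4). Lemma 2 and the consistency of $\hat\mu$ give
$$\hat U_n=\frac{\sigma^*}{\hat\sigma}\{T_n-\xi_n+o_P(1)\}.$$
Both conclusions follow from Lemma 1. ∎

## S2 Proof for Data-Driven Bandwidths

To prove Theorem 3, condition on the data outside fold $j$. This also fixes $b=\hat\delta_j$. We may restrict to the event $\lambda:=b/\delta\in[1/2,2]$, whose probability tends to one. The bounds (S4), (S6) and (S7) hold uniformly for such bandwidths, so
$$\hat\sigma_j\hat U^{(j)}=\sqrt{n/3}\,(\mathbb P_j-\mathbb E)\big(\sqrt b\,\psi_b\big)+o_P(1),$$
where $\psi_b=v^{*T}g_b(\beta^*)$.

Now $\sqrt b\,K_b-\sqrt\delta\,K_\delta=\sqrt\delta\,G_\delta$ with $G(u)=\lambda^{-1/2}K(u/\lambda)-K(u)$. This function is even, is supported in a fixed interval, and satisfies $\|G\|_2\lesssim|\lambda-1|$. The second-moment calculation in (S4), with $G$ in place of $K$, gives
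$$\mathbb E\big(\sqrt b\,\psi_b-\sqrt\delta\,\psi\big)^2\lesssim(\lambda-1)^2(\sigma^{*2}+\delta^2\tau^2)=o_P(1).$$
By the conditional Chebyshev inequality,
$$\hat U^{(j)}=\sqrt{n\delta/3}\,(\mathbb P_j\psi-\mathbb E\psi)/\sigma^*+o_P(1).$$
The three leading terms are independent. Each converges to $\mathcal N(0,1)$ by the proof of Lemma 1. ∎

## S3 More Details on Condition (M)

We prove Proposition 1. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Take $\ell=4$, any fourth-order kernel satisfying Assumption 2, and
$$\delta=n^{-1/9},\qquad d=n^2,\qquad w\equiv2.$$

**The model.** Let $(Z_1,Z_2)$ be uniform on $\{(1,0),(1,\delta),(0,1)\}$. Let $Y,Z_3,\dots,Z_d$ be independent uniform signs, independent of $(Z_1,Z_2)$. Given $(Y,Z)$, let $X$ have density
$$\varphi(x-Y)\ \text{ if }Z_1=1,\qquad x^2\varphi(x)\ \text{ if }Z_1=0.$$

**The parameters.** Given $Z$, the risk at threshold $t$ equals $1$ if $Z_1=0$. If $Z_1=1$, it equals $\Phi(t-1)+\Phi(-t-1)$, which is minimized only at $t=0$. The support points with $Z_1=1$ span $\mathbb R^d$, so $\beta^*=0$ is the unique minimizer and $H_0$ holds.

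By (2.1), $H=2\varphi(1)\,\mathbb E[ZZ^T1\{Z_1=1\}]$. The block $H_{\gamma\gamma}$ is diagonal and positive definite, and
$$v^*=(1,-1/\delta,0,\dots,0).$$
Thus $v^{*T}Z$ equals $1$, $0$ and $-1/\delta$ at the three values of $(Z_1,Z_2)$. By symmetry $\mu^*=\mathbb E\psi=0$, while
$$\sigma^{*2}=\tfrac43\varphi(1)\|K\|_2^2.$$

**The hypotheses.** Assumptions 1–5 hold with $\zeta=M_n=1$. Since $V=1+1/\delta$ and $N=\delta^{-4}$, condition (3.1) holds. Taking $\hat\gamma_j=0$, $\hat v_j=v^*$ and $\eta_1=\eta_2=1/n$ satisfies Assumption 6 and (3.2).

**The limit.** Direct calculation gives
$$\delta\,\mathbb E\psi^2=\frac43\int K(u)^2\big\{\varphi(\delta u-1)+u^2\varphi(\delta u)\big\}\,du\;\longrightarrow\;\sigma^{*2}+\frac43\varphi(0)\int u^2K(u)^2\,du.$$
The central limit argument in Section S1.2 then yields
$$T_n\xrightarrow{d}\mathcal N\left(0,\;1+\sqrt e\,\frac{\int u^2K(u)^2\,du}{\int K(u)^2\,du}\right).$$
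By the first assertion of Theorem 1, the left side of (3.3) has the same limit. This holds for the estimators above and for any others satisfying Assumption 6 and (3.2). ∎
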